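# A Short Proof of the Square-Root Regret Bound for Federated Certainty Equivalence Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the $\mathcal O(\sqrt T)$ regret bound for FedCE, the decentralized linear quadratic controller of Wang, Heydaribeni, Koushanfar and Javidi. One small-gain inequality replaces steady-state suboptimality bounds and all analysis of transients. Read literally, the published statement is false: the expected regret can be infinite, and exploring an unstable plant can cause superpolynomial regret. We prove the bound conditionally on an event of probability arbitrarily close to one, in every moment and with no logarithmic factor. We use a condition on the exploration states that the original proof uses implicitly. The condition is necessary for our bound, and it holds for the proposed exploration design on every stable plant.**

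## I. Introduction

Agents that share a cost but observe different parts of an unknown system must cooperate in order to learn a good controller. For linear quadratic (LQ) problems with decoupled dynamics, Wang, Heydaribeni, Koushanfar and Javidi [1] introduced FedCE, which alternates open-loop exploration with certainty equivalence (CE) control. Their main result [1, Theorem 2] is a regret bound of $\mathcal O(\sqrt T)$.

The proof in [1] imports least squares theory from [2] and the suboptimality theorem of Mania, Tu and Recht [3]. That theorem assumes controllability and concerns the steady state of one fixed controller, and [1] treats the transients between phases informally. We know of no other proof for FedCE.

The closest complete result without logarithmic factors is the $\mathcal O_p(\sqrt T)$ bound of Wang and Janson [4] for a centralized algorithm. It uses a finite-sample identification theorem, two-sided Gram matrix estimates and a self-bounding moment recursion. Other analyses control the state by hysteresis switching [5], or by projection and a common Lyapunov function [6]. These three works assume a known stabilizing gain, and they face the different difficulty of learning in closed loop.

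In this paper, we compare the state with the optimally controlled state driven by the same noise. This reduces the regret bound to an inequality of the form $D\le\mathcal O(\sqrt T)+D/2$, where $D$ is the total squared deviation from the optimal feedback. Faradonbeh, Tewari and Michailidis [7] earlier characterized regret against the optimal trajectory by this quantity, and absorbing $D/2$ is the small-gain argument of Zames [8]. Other borrowed ideas are credited where they appear.

We obtain the following results.

- We prove the bound for stabilizable plants and arbitrary schedules with $\Theta(\sqrt T)$ exploration steps, under a necessary and sufficient condition on the exploration states. The only control result we quote is the classical solution of the LQ problem.
- We verify this condition for the design of [1] on every stable plant.
- We give a counterexample for each of our three departures from the wording of [1].

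As in [1], constants are not made explicit.

Sections II–IV set up the problem and the algorithm. Section V proves the bound, and Section VI contains the counterexamples.

### A. Notation

Norms are Euclidean or operator norms, and a prime denotes transposition. For deterministic $a_t>0$, we write $Z_t=\mathcal O_*(a_t)$ if
$$\|Z_t\|\le a_t\,\Gamma\,Y_t\quad\text{for all }t,$$
where $\Gamma$ is a single almost surely (a.s.) finite random variable, $Y_t\ge0$, and $\sup_t\mathbb E Y_t^p<\infty$ for every $p\ge1$. We use four rules.

- **(a)** The notation respects sums, products and positive powers. Also, $\sum_t b_{T,t}\|Z_t\|=\mathcal O_*(\sum_t b_{T,t}a_t)$ for deterministic weights $b_{T,t}\ge0$. These follow from the Hölder and Minkowski inequalities.
- **(b)** A finite random number of terms can be ignored, by replacing $Y_t$ with $1+Y_t$ and enlarging $\Gamma$. An a.s. bound $\mathcal O(a_t)$ implies $\mathcal O_*(a_t)$.
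- **(c)** If $Z_t=\mathcal O_*(t^{-\eta})$ with $\eta>0$, then $Z_t\to0$ a.s., since $\mathbb E\sum_t(t^{-\eta}Y_t)^p<\infty$ for large $p$.
- **(d)** For each $\delta\in(0,1)$, some event $G=\{\Gamma\le C\}$ has probability at least $1-\delta$, and then $\mathbb E[\|Z_t\|^p\mid G]=\mathcal O(a_t^p)$ for every $p\ge1$.

## II. Preliminaries

### A. LQ control with a known model

Let $Q,R$ be positive definite and let $\theta=[A,B]'$ be stabilizable. It is classical [9] that the Riccati equation
$$P=Q+A'PA-A'PB(R+B'PB)^{-1}B'PA\tag{1}$$
has a unique positive definite solution $P(\theta)$. With
$$H=R+B'PB,\qquad K=K(\theta)=-H^{-1}B'PA,\qquad L=A+BK,$$
the matrix $L$ is stable, meaning that its spectral radius is below one. Under noise of covariance $\sigma^2I$, the optimal average cost is $\sigma^2\operatorname{tr}P$. Completing the square in (1) gives, for all $x,u$,
$$x'Qx+u'Ru+(Ax+Bu)'P(Ax+Bu)=x'Px+(u-Kx)'H(u-Kx).\tag{2}$$

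### B. LQ control with an estimated model

We need only a qualitative perturbation statement. The implicit function argument is standard; see [10].

**Lemma 1:** *Near any stabilizable model, $K(\cdot)$ is defined and Lipschitz.*

*Proof:* The right side of (1) equals $Q+K'RK+(A+BK)'P(A+BK)$ at the gain $K$ where this expression is stationary. Its derivative in $P$ is therefore $Z\mapsto L'ZL$. On symmetric matrices, $Z\mapsto Z-L'ZL$ has the inverse $Z\mapsto\sum_{r\ge0}(L')^rZL^r$. The implicit function theorem gives a smooth symmetric solution of (1) for nearby models. By continuity, it is positive definite and its gain is stabilizing. It thus equals $P(\theta)$, and $K(\theta)$ is smooth. ∎

## III. Problem Statement: Decentralized LQ Control with an Unknown Model

Agent $i\in\{1,2\}$ observes the block $x_i(t)\in\mathbb R^{n_i}$ of the state and chooses an input $u_i(t)$. From a fixed $x(0)$, the system evolves as
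$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=u_1(t)+u_2(t).$$
Here $A=\operatorname{diag}(A_{11},A_{22})$ and $B=\operatorname{diag}(B_{11},B_{22})$. The $w(t)$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$.

As in [1], $Q,R$ are positive definite and the unknown model $\theta^*=[A,B]'$ is stabilizable. From now on, $P,H,K,L$ refer to $\theta^*$. The cost and regret are
$$c(t)=x(t)'Qx(t)+u(t)'Ru(t),\qquad \mathcal R(T)=\sum_{t=0}^{T-1}\big(c(t)-J^*\big),\qquad J^*=\sigma^2\operatorname{tr}P.$$
Summing from $1$ to $T$, as [1] does, changes none of our bounds.

## IV. The Adaptive Algorithm

Two features of FedCE drive our analysis.

**Key Idea 1, Fresh Noise:** Each state contains a disturbance that is independent of the exploration inputs. Exciting inputs therefore give exciting regressors.

**Key Idea 2, One Closed Loop:** Every phase can be viewed as the stable system $L$ driven by the extra input $u-Kx$. One convolution bound then covers all transients.

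### A. FedCE Algorithm

After a warm-up at times $0,\dots,T_w$, CE intervals and exploration intervals alternate, with deterministic lengths $T_{CE}^j$ and $T_{Exp}^j$ for $j=1,2,\dots$. We count the warm-up as an exploration interval. Let $E_T$ be the set of exploration times before $T$, and let $S(T)=|E_T|$.

**Exploration:** Agent $i$ drives only its own input block, with an input $\hat u_i(t)$ drawn from a prescribed distribution independently of the noise. Thus
$$x_i(t+1)=\theta_i^{*\prime}\phi_i(t)+w_i(t),\qquad \phi_i(t)=\begin{bmatrix}x_i(t)\\ \hat u_i(t)\end{bmatrix},\qquad\theta_i^*=[A_{ii},B_{ii}]'.$$
Let $\hat\theta_i(T)$ be the least squares estimate from the times in $E_T$, as in [1, Eq. (18)]. After each exploration interval, the agents exchange their estimates to form $\hat\theta$.

**Certainty Equivalence:** Each agent applies its block column of $K(\hat\theta(t))$ to its own state, so that $u(t)=K(\hat\theta(t))x(t)$. If the estimate is not unique or not stabilizable, any gain determined by the past may be used.

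## V. Convergence and Regret Analysis

We first recall the hypothesis of [1, Definitions 1–3].

**Definition 1 (Rich and Stable Exploration):** *There are $\lambda,\Lambda>0$ such that, a.s., for $i=1,2$ and all large $T$,*
$$\lambda S(T)I\preceq\sum_{t\in E_T}\hat u_i(t)\hat u_i(t)'\preceq\Lambda S(T)I.\tag{3}$$

Throughout this section, we assume (3) and $S(T)=\Theta(\sqrt T)$. The latter is written as $\mathcal O(\sqrt T)$ in [1], where it is also used as a lower bound.

**Definition 2 (Stable Exploration States):** *The exploration states are stable if*
$$X(T):=\sum_{t\in E_T}\|x(t)\|^2=\mathcal O_*(\sqrt T).\tag{4}$$

The proof of [1, Lemma 2] applies both bounds in (3) to the whole regressor $\phi_i$. The upper bound for $\phi_i$ alone already implies (4).

Let $\mathcal F_t$ be generated by all exploration inputs and by $w(0),\dots,w(t-1)$. Set $w(-1)=0$ and $\mathcal F_{-1}=\mathcal F_0$. For deterministic nonempty finite sets $I_T$ of times, expanding even moments gives
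$$\sum_{t\in I_T}\big(w(t)w(t)'-\sigma^2I\big)=\mathcal O_*\big(|I_T|^{1/2}\big).\tag{5}$$
Sums with random coefficients are handled by the usual exponential martingale, as in [11].

**Lemma 2:** *If $z(t)$ is $\mathcal F_t$-measurable and $\sum_{t<T}\|z(t)\|^2=\mathcal O_*(a_T)$, then $\sum_{t<T}z(t)w(t)'=\mathcal O_*(\sqrt{a_T})$.*

*Proof:* Working entrywise, take $z$ and $w$ scalar, and put
$$Y_T=\frac1{\sqrt{a_T}}\sum_{t<T}z(t)w(t)-\frac{\sigma^2}{2a_T}\sum_{t<T}z(t)^2.$$
Successive conditioning gives $\mathbb E e^{Y_T}=1$, so $\max(Y_T,0)=\mathcal O_*(1)$. The subtracted term is also $\mathcal O_*(1)$. This bounds the first term from above, and replacing $z$ by $-z$ bounds it from below. ∎

The next lemma splits a regressor into a predictable part and fresh noise, a device used in [5] and, earlier, in the excitation theory of Lai and Wei [12].

**Lemma 3:** *Fix $i$. At exploration times, let $\xi(t)-w_i(t-1)$ be $\mathcal F_{t-1}$-measurable, and suppose $\sum_{E_T}\|\xi(t)\|^2=\mathcal O_*(\sqrt T)$. Put $\psi(t)=(\xi(t),\hat u_i(t))$ and $V_T=\sum_{E_T}\psi(t)\psi(t)'$. Then a.s. $V_T$ is invertible for large $T$, and*
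$$V_T^{-1}=\mathcal O_*(T^{-1/2}),\qquad\sum_{E_T}\psi(t)w_i(t)'=\mathcal O_*(T^{1/4}).$$

*Proof:* The second bound follows from (3) and Lemma 2. For the first, let $q$ be the least eigenvalue of $V_T$, with unit eigenvector $(a,b)$.

Write $\psi(t)=p(t)+(w_i(t-1),0)$, where $p(t)$ is $\mathcal F_{t-1}$-measurable. Expand $V_T$, and apply Lemma 2 to the cross terms and (5) to the noise terms:
$$V_T=\sum_{E_T}p(t)p(t)'+\sigma^2S(T)\operatorname{diag}(I,0)+\mathcal O_*(T^{1/4}).$$
Hence
$$\sigma^2S(T)\|a\|^2\le q+\mathcal O_*(T^{1/4}).$$
Since $q=\sum_{E_T}(a'\xi+b'\hat u_i)^2$, condition (3) gives, for large $T$,
$$\lambda S(T)\|b\|^2\le\sum_{E_T}(b'\hat u_i)^2\le2q+2\|a\|^2\sum_{E_T}\|\xi\|^2\le 2q+\mathcal O_*(1)\,S(T)\|a\|^2.$$
As $\|a\|^2+\|b\|^2=1$, these two inequalities yield $S(T)\le\mathcal O_*(1)\,q+\mathcal O_*(T^{1/4})$. By (c), the last term is eventually below $S(T)/2$. Thus $q$ is eventually positive and $1/q=\mathcal O_*(T^{-1/2})$. ∎

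**Theorem 1 (Estimation Error):** *Under (4), $\hat\theta(T)-\theta^*=\mathcal O_*(T^{-1/4})$.*

*Proof:* Apply Lemma 3 with $\xi=x_i$, and use $\hat\theta_i(T)-\theta_i^*=V_T^{-1}\sum_{E_T}\phi_i(t)w_i(t)'$. ∎

We can now prove the main result.

**Theorem 2 (Regret Bound):** *Assume Rich and Stable Exploration and $S(T)=\Theta(\sqrt T)$. Then FedCE satisfies*
$$\mathcal R(T)=\mathcal O_*(\sqrt T)$$
*if and only if (4) holds. In that case, for every $\delta\in(0,1)$ there is an event $G$ of probability at least $1-\delta$, the same for all horizons, such that*
$$\mathbb E\big[\,|\mathcal R(T)|^p\mid G\,\big]=\mathcal O(T^{p/2})\quad\text{for every }p\ge1.$$

*Proof:* Put $v(t)=u(t)-Kx(t)$ and $D(T)=\sum_{t<T}\|v(t)\|^2$. Define the optimal trajectory by $y(0)=x(0)$ and $y(t+1)=Ly(t)+w(t)$. Since $L$ is stable, $y(t)=\mathcal O_*(1)$.

The difference $e=x-y$ satisfies $e(0)=0$ and $e(t+1)=Le(t)+Bv(t)$. Young's convolution inequality gives
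$$\sum_{t\le T}\|e(t)\|^2\le\gamma D(T),\qquad\gamma=\Big(\sum_{r\ge0}\|L^rB\|\Big)^2<\infty.\tag{6}$$

Next, let $z(t)=Ax(t)+Bu(t)=x(t+1)-w(t)$. Summing (2) along the trajectory gives
$$\mathcal R(T)=\sum_{t<T}v(t)'Hv(t)+x(0)'Px(0)-x(T)'Px(T)+M(T),\tag{7}$$
where $M(T)=\sum_{t<T}\big(2z(t)'Pw(t)+w(t)'Pw(t)-J^*\big)$. Since $\|z(t)\|^2$ is at most a constant times $c(t)$, Lemma 2 and (5) show that
$$\sum_{t<T}c(t)=\mathcal O_*(T)\quad\Longrightarrow\quad M(T)=\mathcal O_*(\sqrt T).\tag{8}$$

*Sufficiency.* By (3) and (4), the exploration times contribute $\mathcal O_*(\sqrt T)$ to $D(T)$.

At a CE time, let $\epsilon(t)$ be the distance from the applied gain to $K$, and set $\epsilon(t)=0$ at other times. Theorem 1, Lemma 1 and rules (b) and (c) give $\epsilon(t)=\mathcal O_*(t^{-1/4})$. Hence $2\gamma\epsilon(t)^2\le1/2$ from some a.s. finite time $\tau\ge1$ onward. At CE times,
$$\|v(t)\|^2\le2\epsilon(t)^2\|y(t)\|^2+2\epsilon(t)^2\|e(t)\|^2.$$
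Summing over all times and using (6),
$$D(T)\le D(\tau)+\mathcal O_*(\sqrt T)+2\sum_{1\le t<T}\epsilon(t)^2\|y(t)\|^2+\tfrac12D(T).$$
Here $D(\tau)$ is a single finite random variable, and the summands are $\mathcal O_*(t^{-1/2})$. By (a), $D(T)=\mathcal O_*(\sqrt T)$.

Since $x=y+e$ and $u=Kx+v$, inequality (6) now gives $\|x(T)\|^2=\mathcal O_*(\sqrt T)$ and $\sum_{t<T}c(t)=\mathcal O_*(T)$. With (8), every term on the right of (7) is $\mathcal O_*(\sqrt T)$. The moment bounds follow from (d).

*Necessity.* Suppose $\mathcal R(T)=\mathcal O_*(\sqrt T)$. Then (8) applies. Also, $c(T)=\mathcal R(T+1)-\mathcal R(T)+J^*$ gives $\|x(T)\|^2=\mathcal O_*(\sqrt T)$. Since $H$ is positive definite, (7) yields $D(T)=\mathcal O_*(\sqrt T)$. By (6),
$$X(T)\le2\sum_{E_T}\|y(t)\|^2+2\gamma D(T)=\mathcal O_*(\sqrt T).\qquad∎$$

### A. Satisfying the Exploration Conditions

The design in [1, Section V-A] takes $T_{Exp}^j=kj$ and $T_{CE}^j=kj^3$. In interval $j$, the input coordinates are independent fair signs multiplied by $\max\{\alpha/\sqrt j,\alpha_0\}$, where $\alpha,\alpha_0>0$. The warm-up uses the amplitude of interval $1$.

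For this design, $S(T)=\Theta(\sqrt T)$, and the strong law of large numbers gives (3). The number $N(T)$ of exploration intervals begun before $T$ is $\mathcal O(T^{1/4})$. The next lemma therefore supplies (4) on every stable plant, a step that [1] does not address.

**Lemma 4:** *Suppose that $A$ is stable, the exploration inputs are bounded, both interval lengths tend to infinity, and $N(T)=\mathcal O(T^{1/2-\eta})$ for some $\eta>0$. Then $x(t)=\mathcal O_*(1)$, so (4) holds.*

*Proof:* A poor gain may leave a huge state at the start of an exploration interval. We first show that such states cannot spoil consistency. They act like fixed effects in a long dynamic panel [13].

*Consistency.* Fix $i$. At the first time $t_j$ of each exploration interval, set $\xi(t_j)=w_i(t_j-1)$. Within the interval, let $\xi$ follow the same recursion as $x_i$, with the same inputs and noise. Stability gives $\psi=(\xi,\hat u_i)=\mathcal O_*(1)$, so Lemma 3 applies to $\xi$.

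Let $\Delta$ be a column of $\hat\theta_i(T)-\theta_i^*$, and let $\omega(t)$ be the matching coordinate of $w_i(t)$. Regard $\omega$, $g=\Delta'\psi$ and $f=\Delta'(\phi_i-\psi)$ as vectors indexed by $E_T$. The normal equations give $\|f+g\|^2=\langle f+g,\omega\rangle$, that is,
$$\|g\|^2=\langle g,\omega\rangle+\langle f,\omega-2g\rangle-\|f\|^2.\tag{9}$$

On each interval, $x_i-\xi$ is a free response of $A_{ii}$. By Cayley–Hamilton, $f$ there obeys a fixed stable recurrence of order $n_i$, so it is controlled by its first $n_i$ values. Thus $|f(t_j+r)|\le C\rho^r\|f\|_j$ for deterministic $C$ and $\rho<1$, where $\|f\|_j$ is the norm of $f$ on the part of interval $j$ before $T$. For any $h(t)=\mathcal O_*(1)$, Cauchy–Schwarz and (a) give
$$\sum_{E_T}|f(t)|\,\|h(t)\|\le C\|f\|\Big[\sum_j\Big(\sum_r\rho^r\|h(t_j+r)\|\Big)^2\Big]^{1/2}=\|f\|\,\mathcal O_*\big(\sqrt{N(T)}\big).$$

Apply this in (9) with $h=\omega$ and $h=\psi$, and use $\beta\|f\|-\|f\|^2\le\beta^2/4$. Bounding $\langle g,\omega\rangle$ by Lemma 3, we obtain
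$$\|g\|^2\le(1+\|\Delta\|)^2\,\mathcal O_*\big(T^{1/4}+N(T)\big).$$
Since $\|\Delta\|^2\le\|V_T^{-1}\|\,\|g\|^2$,
$$\frac{\|\Delta\|^2}{(1+\|\Delta\|)^2}=\mathcal O_*(T^{-1/4}+T^{-\eta}).$$
By (c), $\hat\theta(T)\to\theta^*$ a.s.

*Stability.* Write $x(t+1)=A_tx(t)+\mathcal O_*(1)$, where $A_t=A$ at exploration times and $A_t$ is the closed-loop matrix at CE times. By Lemma 1, $A_t\to L$ along the CE times. In particular, $\sup_t\|A_t\|<\infty$ a.s.

Choose $m$ so that $\|A^rL^{m-r}\|$ and $\|L^rA^{m-r}\|$ are at most $1/4$ for $0\le r\le m$. Every sufficiently late window of $m$ steps contains at most one change of phase, so the product of the $A_t$ over it has norm at most $1/2$. By (b),
$$\|x(t+m)\|\le\tfrac12\|x(t)\|+\mathcal O_*(1).$$
Iterating and applying (a) gives $x(t)=\mathcal O_*(1)$. ∎

## VI. Counterexamples

Theorem 2 differs from the wording of [1, Theorem 2] in three ways: the event $G$, the lower bound on $S(T)$, and condition (4). None can be omitted. All examples have scalar blocks, $B=Q=R=I_2$, $x(0)=(1,1)'$ and $T_w\ge1$.

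**Example 1 (The unconditional expectation is infinite).** Take $A=0.95I_2$ with the design of Section V-A, so that all hypotheses of Theorem 2 hold, including (4). Fix the warm-up inputs and put $r(t)=x_1(t+1)-2x_1(t)$ for $0\le t\le T_w$. The vector $r$ is an invertible affine function of agent 1's noise, so it has a positive continuous density. Agent 1's first estimate is
$$(\hat a,\hat b)'=(2,0)'+\Big(\sum\phi_1\phi_1'\Big)^{-1}\sum\phi_1(t)r(t).$$

At $r=0$, the states $x_1(t)=2^t$ are not proportional to the inputs, which have constant modulus. So the Gram matrix is invertible there, and the derivative of $r\mapsto(\hat a,\hat b)$ is onto. Hence $\hat b$ can serve as a local coordinate, and $\hat b^{-2}$ is not integrable on any neighborhood of $r=0$.

Agent 2's data are independent of agent 1's, and by the same argument its estimate is stabilizable with positive probability. On that event, for $r$ near zero and $\hat b\ne0$, the CE gain is diagonal and its first entry $\kappa$ satisfies $|\hat a+\hat b\kappa|<1$. Near $r=0$ we have $\hat a\ge3/2$ and $x_1(T_w+1)\ge1$, so
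$$c(T_w+1)\ge\kappa^2\ge\frac1{4\hat b^2}.$$
Therefore $\mathbb E\mathcal R(T)=\infty$ for every $T>T_w+1$.

**Example 2 (An upper bound on exploration time is insufficient).** In Example 1, stop exploring after the warm-up. Then $S(T)$ and $X(T)$ are bounded, and (3) holds. With positive probability $|\kappa|>2$, so that $|0.95+\kappa|>1$. This gain is never updated, and the regret grows exponentially.

**Example 3 (Conditions on the inputs are insufficient).** Take $A=1.05I_2$ with the design of Section V-A. Let $\tau_j=\Theta(j^4)$ be the first time after exploration interval $j$. Given the inputs and the history at the start of that interval, $x_1(\tau_j)$ is Gaussian with standard deviation at least $\sigma\,1.05^{kj-1}$. Hence
$$\mathbb P\big(|x_1(\tau_j)|\le1.05^{kj/2}\big)=\mathcal O(1.05^{-kj/2}).$$
By Borel–Cantelli, a.s. $c(\tau_j)\ge1.05^{kj}$ for all large $j$. For $T>\tau_j$ we have $\mathcal R(T)\ge c(\tau_j)-TJ^*$. So for some $\beta>0$, a.s. $\mathcal R(T)\ge\exp(\beta T^{1/4})$ for all large $T$.

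This growth sets in late, which is consistent with the simulation of the same dynamics in [1, Fig. 4]. For $k=2$, $T_w=20$ and $T=40000$, no exploration interval exceeds 32 steps, and $1.05^{32}<5$.
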